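# Temperature as Adaptation Gain: A Sharp Tracking Law in the Thermodynamic Limit of a Langevin Neural Network Controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LyLA-Therm controller of Akbari, Patil, and Dixon perturbs the weights of a deep neural network (DNN) with Langevin noise whose temperature is set by the tracking error $e$. This paper asks what remains of that noise at infinite width. The DNN has $k$ hidden layers of width $m$, a smooth activation such as swish or tanh, biases in the first layer only, and Gaussian initial weights with a common variance of order $1/m$. The temperature is $\|e\|^2$, the projection is inactive, and each weight receives variance at the rate $\nu\|e\|^2/m$. In the limit, the noise becomes a deterministic, self-tuning adaptation gain. For any $\mathcal C^2$ plant drift that does not die out along the reference, and any fixed and sufficiently large feedback gain, the root-mean-square (RMS) tracking error after a transient has exact order $(1+\nu)^{-k/(2k+1)}$. The noise therefore improves on the deterministic law with the same gains by an arbitrarily large factor. Its usual compensation, a feedback gain proportional to the number of weights, is not needed. If the compensation is imposed at a fixed total gain and $k\ge2$, the effect of the noise on tracking vanishes. The results hold on finite horizons of any length, with probability tending to one as $m\to\infty$.

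## I. Introduction

Thermodynamics describes systems with very many degrees of freedom. As their number grows, the fluctuations of macroscopic quantities disappear, and thermal agitation is felt through deterministic properties such as pressure or stiffness. A controller designed by analogy with thermodynamics can be examined in the same limit, with the weights of its network as the degrees of freedom.

Akbari, Patil, and Dixon [1] introduced such a controller, called LyLA-Therm. Its update law combines a gradient term, a forgetting term, and isotropic noise intended to promote exploration. Their simulations show tracking errors about 20% below those of a deterministic baseline. Their theorem gives an ultimate bound in probability, but the bound does not improve with the temperature. It also relies on a feedback term proportional to $p+1$, where $p$ is the number of weights, to cancel the Itô correction. This leaves three questions: whether the noise provably helps, by what mechanism and how much, and whether its price must grow with the network.

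Related effects are known in machine learning. Depth acts as a weight-dependent preconditioner in linear networks [2], and the noiseless infinite-width limit of such networks is identified in [3]. Shrinking and perturbing weights restores trainability in experiments [4]. The path-integral analysis in [5] describes Langevin training by a kernel that changes with the weight variance. Noise proportional to the loss is studied in [6], and the second law of thermodynamics is used in [7] to prove convergence of Langevin training through a lower bound on the tangent kernel. These works concern training on data. In adaptive control, the closest work after [1] is [8], which develops a free-energy balance for Langevin adaptation at a fixed temperature. To my knowledge, no earlier result determines how the tracking error of a DNN controller depends on its temperature.

The main difficulty is that the temperature is itself in feedback. A transient can overheat the weights, and the loop then oscillates so quickly that the usual Taylor remainder of the DNN is not small relative to the damping. The analysis below uses the passivity of thermal equilibrium instead, an idea from statistical mechanics [9], [10]. The work done on the network controls the relative entropy of its weights, and hence their distance from a Gaussian.

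The contributions, under the restrictions listed in the abstract and stated precisely in Assumptions 1 and 2 and Section IV-A, are as follows.

1. **Thermodynamic limit:** the noise survives through a scalar $s$ satisfying $\dot s=\nu\|e\|^2-2\lambda s$, where $\lambda$ is the forgetting rate. For large $s$, the adaptation gain of the network is asymptotic to a multiple of $s^k$. The noise thus implements the classical high-gain adaptation rule [11] with leakage [12], raised to the power of the depth.
2. **Boundedness without compensation:** a second-law inequality bounds the limiting tracking error at a feedback gain independent of the width and of $\nu$.
3. **Sharp tracking law:** upper and lower bounds of order $(1+\nu)^{-k/(2k+1)}$ are proved for all $\nu\ge0$. The DNN is not assumed to approximate the plant.
4. **Source of the improvement:** the limiting network is affine in its input, so the improvement does not come from finding a better nonlinear model. For $k\ge2$ and fixed total gain, the compensation in [1] forces $\nu=0$, and the limiting tracking error is that of the deterministic law.

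## II. Preliminaries

Vectors carry the Euclidean norm. The space $\mathbb M\triangleq\mathbb R^{n\times(n+1)}$ carries the Frobenius inner product, and operators on $\mathbb M$ carry the induced norm. Relative entropy and the quadratic Wasserstein distance are denoted by $\mathrm{KL}$ and $\mathcal W$.

Constants may change from line to line, according to the following convention.

- $c,C>0$ depend only on the fixed data $f,x_d,x(0),\phi,k,\gamma,\sigma,s_0$ introduced below.
- $c',C'>0$ may also depend on the feedback gain $k_e$.
- $\bar C$ may also depend on $\nu$ and on the time horizon $t_f$, but never on $m$.

The notation $A\asymp B$ means $cB\le A\le CB$. Terms $o(1)$ tend to zero as $m\to\infty$, uniformly on $[0,t_f]$.

**Lemma 1** (Gaussian inequalities).

(i) ([13], [14]) If $\pi=\mathcal N(0,vI_p)$ and $\rho=h\pi$ is a probability measure with $h$ smooth and positive, then
$$\mathrm{KL}(\rho|\pi)\le\frac v2\int\frac{\|\nabla h\|^2}{h}\,d\pi,\qquad \mathcal W^2(\rho,\pi)\le2v\,\mathrm{KL}(\rho|\pi).\tag{1}$$

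(ii) ([15, Sec. 4.5]) Let $\Psi$ be a real function of a standard Gaussian vector and an independent Wiener process. If $\Psi$ is $\ell$-Lipschitz under Euclidean and Cameron–Martin shifts, then $\mathrm P(|\Psi-\mathrm E\Psi|>z)\le2\exp(-z^2/2\ell^2)$.

(iii) ([16]) An $m_1\times m_2$ standard Gaussian matrix has expected operator norm at most $\sqrt{m_1}+\sqrt{m_2}$.

### A. Deep Neural Network Model

For $x\in\mathbb R^n$, let $x_a\triangleq[x^\top,1]^\top$. The DNN has $k\ge1$ hidden layers of width $m\ge n+1$:
$$\Phi(x,\theta)\triangleq W_{k+1}\phi\big(W_k\cdots\phi(W_1x_a)\big).\tag{2}$$
Here $W_1\in\mathbb R^{m\times(n+1)}$, $W_{k+1}\in\mathbb R^{n\times m}$, the other matrices are $m\times m$, and $\phi$ acts entrywise. The vector $\theta$ lists all $p=(k-1)m^2+(2n+1)m$ weights. Let $\Phi'\triangleq\partial\Phi/\partial\theta$ and $\|\theta\|_\circ\triangleq\max_j\|W_j\|_{\rm op}\le\|\theta\|$.

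**Assumption 1.** The activation $\phi$ is $\mathcal C^2$ with bounded first and second derivatives, $\phi(0)=0$, and $a\triangleq\phi'(0)\ne0$. The initial weight estimates are independent $\mathcal N(0,s_0/m)$ variables, where $s_0>0$.

Define the end-to-end matrix
$$\Theta(\theta)\triangleq a^kW_{k+1}\cdots W_1\in\mathbb M.$$
It is linear in each layer, so it is harmonic in $\theta$ and homogeneous of degree $k+1$. For a learning rate $\gamma>0$, its adaptation gain is the symmetric operator $\mathcal K(\theta)\triangleq\gamma\,D\Theta\,D\Theta^*$ on $\mathbb M$. Explicitly,
$$\langle Z,\mathcal KZ\rangle=\gamma\|\nabla\langle Z,\Theta\rangle\|^2=\gamma a^{2k}\sum_{j=1}^{k+1}\big\|(W_{k+1}\cdots W_{j+1})^\top Z(W_{j-1}\cdots W_1)^\top\big\|_F^2.\tag{3}$$
Let $\iota(\theta)$ be the largest absolute entry of the matrices $W_j\cdots W_1$, $1\le j\le k$.

**Lemma 2.** On any set where $\|\theta\|_\circ$, $\|x\|$, and $\|e\|$ are at most $R$, the maps $\Phi$, $\Phi'^\top e$, $\Theta x_a$, and $\nabla_\theta(e^\top\Theta x_a)$ are bounded and Lipschitz, with $\theta$ measured in $\|\cdot\|_\circ$. Moreover,
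$$\|\Phi-\Theta x_a\|+\|\Phi'^\top e-\nabla_\theta(e^\top\Theta x_a)\|\le C_R\,\iota(\theta).\tag{4}$$
All constants are independent of $m$.

*Proof.* Put $z_1=W_1x_a$, $z_{j+1}=W_{j+1}\phi(z_j)$, $y_{k+1}=e$, and $y_j=\mathrm{diag}(\phi'(z_j))W_{j+1}^\top y_{j+1}$. The $j$th block of $\Phi'^\top e$ is $y_j\phi(z_{j-1})^\top$, with $x_a$ in place of $\phi(z_0)$. The bounds and Lipschitz estimates follow by induction from $\|\phi(z)-\phi(\bar z)\|+\|\phi'(z)-\phi'(\bar z)\|_\infty\le C\|z-\bar z\|$. The activation $z\mapsto az$ gives the claims for $\Theta$.

For $j\le k$, the preactivations $\bar z_j$ of this linear network satisfy $\|\bar z_j\|_\infty\le C_R\iota$. Hence
$$\|\phi(\bar z_j)-a\bar z_j\|\le C\|\bar z_j\|_\infty\|\bar z_j\|\le C_R\iota.$$
Forward induction gives $\|z_j-\bar z_j\|\le C_R\iota$, and therefore $\|\phi'(z_j)-a\|_\infty\le C_R\iota$. Backward induction on $y_j$ gives (4). ∎

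**Lemma 3.** Let $\omega$ be a standard Wiener process in $\mathbb R^p$, and let $\zeta$ be a bounded, progressively measurable scalar process. Then
$$\mathrm E\sup_{t'\le t}\Big\|\int_0^{t'}\zeta\,d\omega\Big\|_\circ\le C\sqrt m\;\mathrm E\Big(\int_0^t\zeta^2\Big)^{1/2}.\tag{5}$$

*Proof.* By time change [17, Ch. V], the integral is a Wiener process $B$ run up to the stopping time $\tau=\int_0^t\zeta^2$. Its supremum is at most
$$\sum_{j\in\mathbb Z}\mathbf 1_{\{\tau>2^j\}}\sup_{2^j\le z\le2^{j+1}}\|B_z-B_{2^j}\|_\circ.$$
The two factors in each term are independent. By Doob's inequality and Lemma 1(iii), the second has mean at most $C\sqrt m\,2^{j/2}$. Finally, $\sum_j2^{j/2}\mathbf 1_{\{\tau>2^j\}}\le C\sqrt\tau$. ∎

## III. Dynamics and Control Objective

The plant is
$$\dot x=f(x)+g(x)u,$$
where $f\in\mathcal C^2(\mathbb R^n;\mathbb R^n)$ is unknown, $g$ is known and has full row rank with right inverse $g^+$, and $x(0)$ is deterministic. Given a reference $x_d$, let
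$$e\triangleq x-x_d,\qquad F(t)\triangleq f(x_d(t)),\qquad \xi\triangleq[x_d^\top,1]^\top.$$
The objective is to determine how small $e$ becomes when the temperature is varied and all other gains are fixed.

**Assumption 2.** The reference is $\mathcal C^2$, and $x_d,\dot x_d,\ddot x_d$ are bounded. There are $c_1,T_1>0$ such that every interval of length $T_1$ contains a time at which $\|F\|\ge c_1$.

*Remark 1.* The second condition says that the uncertainty does not die out along the reference. It involves no regressor, and it holds for every periodic or constant reference with $F\not\equiv0$. Some such condition is necessary for a lower bound, since $F\equiv0$ is cancelled by zero weights.

The analysis will show that $\|e\|\le\|e(0)\|+2$ with probability tending to one. Hence $f$ may be multiplied by a smooth cutoff equal to one on the ball of radius $\sup\|x_d\|+\|e(0)\|+3$. From now on, $f$ is globally Lipschitz and $\|f\|\le\bar f$.

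## IV. Control Design

### A. Thermodynamic Update Law and Controller

With the temperature law $\|e\|^2$, which is the choice $\mu=e$ in [1], the LyLA-Therm update law inside its projection set is
$$d\hat\theta=\gamma\big(\Phi'^\top(x,\hat\theta)e-\sigma\hat\theta\big)dt+\gamma\sqrt{k_T}\,\|e\|\,d\omega.\tag{6}$$
Here $\sigma>0$, $k_T\ge0$, and $\omega$ is independent of $\hat\theta(0)$. The law (6) is used without projection (see Remark 2). The controller is
$$u=g^+(x)\big(\dot x_d-k_ee-\Phi(x,\hat\theta)\big),\tag{7}$$
where $k_e$ is the total feedback gain. The controller in [1] adds $\frac12(p+1)\gamma k_T$ to a positive gain. Accordingly, (7) is called *compensated* if
$$k_e>\tfrac12(p+1)\gamma k_T.\tag{8}$$
Condition (8) is not assumed here.

Let $\lambda\triangleq\gamma\sigma$ and $\beta\triangleq(k+1)\lambda$. The gains $k_e,\gamma,\sigma$ do not depend on $m$, while $k_T$ is scaled so that
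$$\nu_m\triangleq m\gamma^2k_T\to\nu\in[0,\infty).$$
The closed loop is then
$$\dot e=-k_ee+f(x)-\Phi(x,\hat\theta),\qquad d\hat\theta=(\gamma\Phi'^\top e-\lambda\hat\theta)dt+\sqrt{\nu_m/m}\,\|e\|\,d\omega.\tag{9}$$
Put $\bar V\triangleq\frac12(\|e(0)\|+1)^2$, and assume throughout that $k_e>\lambda+\bar f^2/(8\lambda\bar V)$.

### B. Mean-Field System and the Second Law

Define
$$M\triangleq3+2\sqrt{s_0+\nu\bar V/\lambda}+\sqrt{2\gamma(k+1)\bar V}.$$
Let $\chi$ be the convolution of $\min\{1,\max\{0,M+\frac32-\|\theta\|_\circ\}\}$ with a smooth radial probability density supported in $\|\theta\|\le\frac12$. Then $\chi$ is smooth and $1$-Lipschitz for $\|\cdot\|_\circ$. It equals one for $\|\theta\|_\circ\le M$, vanishes for $\|\theta\|_\circ\ge M+2$, and is invariant under orthogonal changes of basis in the hidden layers.

Following the coupling method of [18], the closed loop is compared with
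$$\begin{aligned}\dot{\bar e}&=-k_e\bar e+f(\bar x)-\mathrm E[\chi\Theta]\,\bar x_a,\\ d\bar\theta&=(b-\lambda\bar\theta)dt+\sqrt{\nu/m}\,\|\bar e\|\,d\omega,\qquad b\triangleq\gamma\chi\nabla_\theta(\bar e^\top\Theta\bar x_a).\end{aligned}\tag{10}$$
Here $\bar x=x_d+\bar e$, the initial data are those of (9), and functions of the weights are evaluated at $\bar\theta$. The error $\bar e$ is deterministic. It is bounded by $\bar C$ on $[0,t_f]$ because $f$ and $\chi\Theta$ are bounded. Thus (10) is a Lipschitz McKean–Vlasov system and has a unique global solution.

Define the thermal variance $s$ and the stored energy $H$ by $s(0)=s_0$, $H(0)=0$, and
$$\dot s=-2\lambda s+\nu\|\bar e\|^2,\qquad \dot H=-2\lambda H+\bar e^\top\mathrm E[\chi\Theta]\,\bar x_a.\tag{11}$$

**Lemma 4** (Second law). Let $\rho_t$ be the law of $\bar\theta(t)$, and let $\pi_t=\mathcal N(0,s(t)I_p/m)$. Then
$$\mathcal W^2(\rho_t,\pi_t)\le2\gamma(k+1)H(t)+o(1).\tag{12}$$

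*Proof.* Put $v=s/m$ and $d_0=\nu\|\bar e\|^2/m$, so that $\dot v=d_0-2\lambda v$. The measure $\pi_t$ solves the Fokker–Planck equation of (10) with $b$ removed. Hence $h=d\rho_t/d\pi_t$ starts from $1$ and solves
$$\partial_th=\tfrac{d_0}2\Delta h+\big((\lambda-d_0/v)\theta-b\big)^\top\nabla h+\big(\theta^\top b/v-\operatorname{div}b\big)h.$$
The field $b$ is smooth and compactly supported. For fixed $m$, the Feynman–Kac formula therefore shows that $h$ is bounded above and away from zero, with bounded spatial derivatives. Differentiating and integrating by parts gives
$$\frac d{dt}\mathrm{KL}=-\frac{d_0}2\int\frac{\|\nabla h\|^2}{h}d\pi_t+\mathrm E\big[\bar\theta^\top b/v-\operatorname{div}b\big],$$
where $\mathrm{KL}=\mathrm{KL}(\rho_t|\pi_t)$. By (1), the first term is at most $-(d_0/v)\mathrm{KL}$. This exactly offsets the heating term in $\dot v$, so
$$\frac d{dt}(v\,\mathrm{KL})\le-2\lambda v\,\mathrm{KL}+\mathrm E\big[\bar\theta^\top b-v\operatorname{div}b\big].$$
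Homogeneity of $\Theta$ gives $\theta^\top b=\gamma(k+1)\chi\,\bar e^\top\Theta\bar x_a$. Harmonicity gives $\operatorname{div}b=\gamma\nabla\chi^\top\nabla(\bar e^\top\Theta\bar x_a)$, so $|v\operatorname{div}b|\le\bar C/m$. Comparison with (11) yields $v\,\mathrm{KL}\le\gamma(k+1)H+\bar C/m$. The second inequality in (1) completes the proof. ∎

In particular $H\ge-o(1)$, so the wide network is passive from $\bar e$ to its output, whatever the temperature. The function $V\triangleq\frac12\|\bar e\|^2+H$ satisfies
$$\dot V=-k_e\|\bar e\|^2+\bar e^\top f(\bar x)-2\lambda H\le-2\lambda V+\frac{\bar f^2}{4(k_e-\lambda)}.\tag{13}$$
Therefore $V\le\bar V$, $\|\bar e\|^2\le2\bar V+o(1)$, and $s\le s_0+\nu\bar V/\lambda+o(1)$. Lemma 1(ii)–(iii) and (12) now give
$$\mathrm E\|\bar\theta\|_\circ\le2\sqrt s+\sqrt{2\gamma(k+1)|H|}+o(1)\le M-3+o(1).\tag{14}$$

With the deterministic path $\bar e$ held fixed, $b$ is $\bar C$-Lipschitz in the Euclidean norm. By Grönwall's inequality, $\bar\theta(t)$ is a $\bar Cm^{-1/2}$-Lipschitz function of the standardized initial weights and of $\omega$. Lemma 1(ii) then gives, in every $L^j$ with $j<\infty$,
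$$\|\bar\theta\|_\circ-\mathrm E\|\bar\theta\|_\circ=o(1),\qquad \chi\Theta-\mathrm E[\chi\Theta]=o(1).\tag{15}$$
Thus $\|\bar\theta\|_\circ$ has bounded moments of all orders, and $\mathrm P(\chi(\bar\theta(t))\ne1)=o(1)$.

### C. Closed-Loop Error System at Infinite Width

**Lemma 5.** Every sequence of widths tending to infinity has a subsequence along which $(\bar e,s,H,\mathrm E\Theta,\mathrm E\mathcal K)$ converges locally uniformly on $[0,\infty)$. The limit, written $(e,s,H,\Theta,\mathcal K)$, is locally Lipschitz and satisfies, almost everywhere and with $x=x_d+e$,
$$\begin{aligned}\dot e&=-k_ee+f(x)-\Theta x_a,&\dot\Theta&=\mathcal K(ex_a^\top)-\beta\Theta,\\ \dot s&=-2\lambda s+\nu\|e\|^2,&\dot H&=-2\lambda H+e^\top\Theta x_a,\\ \dot{\mathcal K}&=-2k\lambda\mathcal K+\nu\|e\|^2\mathcal A+\mathcal B,&&\end{aligned}\tag{16}$$
for some symmetric operators $\mathcal A(t),\mathcal B(t)$. Moreover, $H\ge0$, $\frac12\|e\|^2+H\le\bar V$, and, with $c_0\triangleq\gamma(k+1)a^{2k}$,
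$$\begin{aligned}&\|\Theta\|\le C(s+H)^{k/2}\sqrt H,&&\|\mathcal K-c_0s^kI\|\le C(s+H)^{k-1/2}\sqrt H,\\ &0\preceq\mathcal A\preceq C(s+H)^{k-1}I,&&\|\mathcal B\|\le C(s+H)^{(3k-1)/2}\|e\|.\end{aligned}\tag{17}$$

*Proof.* Itô's formula, homogeneity, and $\Delta\Theta=0$ give
$$\frac d{dt}\mathrm E\Theta=\mathrm E[\chi\mathcal K](\bar e\bar x_a^\top)-\beta\,\mathrm E\Theta,$$
$$\frac d{dt}\mathrm E\mathcal K=-2k\lambda\,\mathrm E\mathcal K+\nu\|\bar e\|^2\,\frac{\mathrm E\Delta\mathcal K}{2m}+\mathrm E[D\mathcal K\,b].$$
By (3), $\|D\mathcal K\,b\|\le C\|\theta\|_\circ^{2k-1}\|b\|\le C\|\theta\|_\circ^{3k-1}\|\bar e\|\|\bar x_a\|$.

Since $\langle Z,\Theta\rangle$ is harmonic, $\langle Z,\Delta\mathcal K\,Z\rangle=2\gamma\|\nabla^2\langle Z,\Theta\rangle\|_F^2$. This Hessian has operator norm at most $C\|\theta\|_\circ^{k-1}\|Z\|$, and its diagonal blocks vanish. For $i<j$, its $(i,j)$ block depends on a variation $\delta W_i$ only through $\delta W_iW_{i-1}\cdots W_1\in\mathbb R^{m\times(n+1)}$. Its rank is therefore at most $Cm$, and
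$$0\preceq\frac{\Delta\mathcal K}{2m}\preceq C\|\theta\|_\circ^{2k-2}I.$$

These estimates, (14), and (15) bound all the derivatives uniformly in $m$ on compact intervals. They also show that $\mathrm E[\chi\Theta]-\mathrm E\Theta$ and $\mathrm E[\chi\mathcal K]-\mathrm E\mathcal K$ are $o(1)$. Apply the Arzelà–Ascoli theorem, and let $\mathcal A,\mathcal B$ be weak-$*$ limits of $\mathrm E\Delta\mathcal K/2m$ and $\mathrm E[D\mathcal K\,b]$. This gives (16). The bounds on $\mathcal A$ and $\mathcal B$ follow because $\mathrm E\|\bar\theta\|_\circ^j\le C(s+|H|)^{j/2}+o(1)$ for $j\le4k$.

Under $\pi_t$, the mean of $\Theta$ is zero. The mean of $\mathcal K$ is $c_0s^kI$, by (3) and the identities $\mathrm E[W_jW_j^\top]=sI$ for $j\ge2$ and $\mathrm E[W_j^\top W_j]=sI$ for $j\le k$. The polynomials $Q=\Theta$ and $Q=\mathcal K$ satisfy
$$\|Q(\theta)-Q(\theta')\|\le C(\|\theta\|_\circ+\|\theta'\|_\circ)^{\deg Q-1}\|\theta-\theta'\|.$$
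Integrating against an optimal coupling of $\rho_t$ and $\pi_t$, and using the Cauchy–Schwarz inequality and (12), gives the first line of (17). ∎

**Lemma 6.** With probability tending to one, the solution of (9) exists on $[0,t_f]$ and satisfies $\|\hat\theta\|_\circ\le M$. For every compact $\Omega\subset\mathbb R^n$,
$$\sup_{t\le t_f}\Big(\|e-\bar e\|+\sup_{y\in\Omega}\big\|\Phi(y,\hat\theta)-\mathrm E[\Theta(\bar\theta)]y_a\big\|\Big)\to0\quad\text{in probability}.\tag{18}$$

*Proof.* First multiply $\Phi$ and $\Phi'^\top e$ in (9) by $\chi(\hat\theta)$. The truncated loop has a global solution with $\|e\|\le\bar C$ on $[0,t_f]$.

The law of $\bar\theta$ is invariant under orthogonal changes of basis in each hidden layer. Given $\chi$ and its own length, each column of $W_j\cdots W_1$ with $j\le k$ is therefore uniform on a sphere of $\mathbb R^m$. Hence $\mathrm E[\chi\iota]\le\bar C\sqrt{\log m/m}$.

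Let $\delta(t)=\sup_{[0,t]}(\|e-\bar e\|+\|\hat\theta-\bar\theta\|_\circ)$. Subtract (10) from the truncated loop. Apply Lemma 2 and (15) to the drifts, and Lemma 3 to $\zeta=\sqrt{\nu_m}\|e\|-\sqrt\nu\|\bar e\|$. This gives
$$\mathrm E\delta(t)\le o(1)+\bar C\int_0^t\mathrm E\delta+\bar C\,\mathrm E\Big(\delta(t)\int_0^t\delta\Big)^{1/2}.$$
The last term is at most $\frac12\mathrm E\delta(t)+\bar C\int_0^t\mathrm E\delta$. By Grönwall's inequality, $\mathrm E\delta(t_f)\to0$.

Now fix a time grid of mesh $\eta$. At the grid points, (14), (15), and (4) show that $\|\bar\theta\|_\circ\le M-2$ with probability tending to one, and that $\Phi(y,\bar\theta)-\mathrm E[\Theta]y_a\to0$ in probability, uniformly on $\Omega$.

Between grid points, use variation of constants in (10). The field $b$ is bounded. The supremum of the stochastic integral has mean at most $\bar C\sqrt\eta$ by Lemma 3, and it concentrates by Lemma 1(ii). With probability tending to one, $\bar\theta$ thus oscillates by at most $\bar C\sqrt\eta$ in $\|\cdot\|_\circ$ on every grid interval, with $\bar C$ independent of $\eta$.

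Since $\eta$ is arbitrary and $\mathrm E\Theta$ is uniformly Lipschitz in time, (18) follows for the truncated loop. Also, $\sup\|\hat\theta\|_\circ<M$ with probability tending to one. On that event the truncated loop coincides with (9). ∎

*Remark 2.* The bound $\|\hat\theta\|_\circ\le M$ implies $\|\hat\theta\|\le M\sqrt{(k+1)m}$. All results therefore hold unchanged with the projection of [1], provided the interior of its parameter set contains this ball.

## V. Stability Analysis

The system (16) suggests the answer. A gain of order $s^k$ should leave an error of order $s^{-k}$, and that error sustains $s\approx\nu s^{-2k}$. The theorem confirms this balance, including after a transient that overheats the weights.

**Theorem 1.** Let Assumptions 1 and 2 hold. There is a constant $k_0$, independent of $m$ and $\nu$, such that for each $k_e\ge k_0$ there are $c',C',\bar T>0$, also independent of $m$ and $\nu$, with the following property.

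Let $m\gamma^2k_T\to\nu\ge0$, put $t_\nu\triangleq C'\log^2(2+\nu)$, and fix any $t_f>t_\nu+\bar T$. With probability tending to one as $m\to\infty$, the closed loop (6)–(7) exists on $[0,t_f]$ and satisfies $\|e\|\le\|e(0)\|+2$ there. On the same event, for all $t\in[t_\nu,t_f-\bar T]$,
$$\|e(t)\|\le C'(1+\nu)^{-\frac k{2k+1}},\tag{19}$$
$$\Big(\frac1{\bar T}\int_t^{t+\bar T}\|e\|^2\Big)^{1/2}\ge c'(1+\nu)^{-\frac k{2k+1}},\tag{20}$$
$$\|f(x(t))-\Phi(x(t),\hat\theta(t))\|\le C'(1+\nu)^{-\frac k{4k+2}}.\tag{21}$$

*Proof.* It suffices to prove (19)–(21), with $\Theta x_a$ in place of $\Phi$ and with common constants, for every limit in Lemma 5. Indeed, by Lemmas 5 and 6, every sequence of widths then has a subsequence along which the asserted event, with constants relaxed by a factor of two, has probability tending to one.

Fix such a limit and define
$$q\triangleq\frac{\nu\|e\|^2}s,\qquad\epsilon\triangleq\|e\|s^{(k-1)/2},\qquad s_*\triangleq\nu^{1/(2k+1)}.$$
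Then $s\le C(1+\nu)$ and $\frac d{dt}\log s=q-2\lambda$. For $t'\le t$, the equation for $s$ gives
$$s(t')+\nu\int_{t'}^t\|e\|^2\le\exp(2\lambda(t-t'))\,s(t).\tag{22}$$
By (17) and $H\le\bar V$, there is a constant $s_1\ge1$, independent of $\nu$ and $k_e$, such that $s\ge s_1$ implies
$$\tfrac12c_0s^kI\preceq\mathcal K\preceq2c_0s^kI,\qquad\|\Theta\|\le Cs^{k/2}\sqrt H,\qquad\|\dot{\mathcal K}\|\le Cs^k(1+q+\epsilon).\tag{23}$$

The heating rate $q$ can be large, and the following device removes it. Suppose that, for positive constants $\alpha_1,\alpha_2,j$,
$$\dot Y\le-2\alpha_1Y+2\alpha_2\sqrt Y\,s^{-j}(1+q).$$
Since $\frac d{dt}s^{-j}=js^{-j}(2\lambda-q)$, the function $w=\sqrt Y+(\alpha_2/j)s^{-j}$ satisfies
$$\dot w\le-\alpha_1w+\alpha_2(1+2\lambda+\alpha_1/j)s^{-j}.\tag{24}$$
In both uses below, $\sqrt Y$ is locally Lipschitz, so zeros of $Y$ cause no difficulty.

**Step 1: A limited gain leaves an error.** Let $t\ge\tau\ge T_2\triangleq T_1+2$. Since $F$ is Lipschitz, Assumption 2 provides a vector function $\psi$, supported in $[t-T_2,t]$, with $\|\psi\|+\|\dot\psi\|\le C$ and $\int\psi^\top F\ge c$. Substitute
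$$F=\dot e+k_ee+(F-f(x))+\Theta x_a$$
and integrate the first term by parts. This gives
$$c\le C'\int_{t-T_2}^t\|e\|+C\sup_{[t-T_2,t]}\|\Theta\|.$$
By variation of constants from time $t-\tau$, the supremum is at most
$$C\exp(-\beta\tau)\|\Theta(t-\tau)\|+C\int_{t-\tau}^t(1+s)^k\|e\|.$$
Using (17), (22), and $\beta-k\lambda=\lambda$ yields
$$c_2\le\exp(-\lambda\tau)(1+s(t))^{k/2}\sqrt{H(t-\tau)}+C'_\tau(1+s(t))^k\Big(\int_{t-\tau}^t\|e\|^2\Big)^{1/2}.\tag{25}$$
Here $c_2>0$ is independent of $\nu$, $k_e$, and $\tau$, while $C'_\tau$ may depend on $k_e$ and $\tau$.

This settles every bounded range $\nu\le\nu_1$. There $s$, $e$, and $\Theta$ are bounded, which gives (19) and (21). For a large fixed $\tau$, the first term in (25) is at most $c_2/2$, which gives (20) for any fixed $\bar T\ge\tau$. From now on $\nu\ge\nu_1$, where $\nu_1\ge2$ is large and may depend on $k_e$.

If $s(t)\le s_1$, a fixed $\tau=\tau_1$ again makes the first term in (25) at most $c_2/2$. Then (22) forces $\nu\le C'$. Hence $s\ge s_1$ on $[\tau_1,\infty)$, and (23) applies there.

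**Step 2: The variance stays above $c's_*$.** Let $\Xi=[\mathbf 0_{n\times n},F]$, so that $\Xi x_a=F$, and put $X=\langle\Xi,\mathcal K^{-1}\Theta\rangle$. By (16) and (23),
$$|X|\le C\sqrt H\,s^{-k/2},\qquad|\dot X-e^\top F|\le C\sqrt H\,s^{-k/2}(1+q)+C\sqrt H\,\|e\|.$$
For a large constant $A$, consider the Lyapunov function candidate
$$Y_1\triangleq\tfrac12\|e\|^2+H-X+As^{-k}+s/\nu\;\asymp\;\|e\|^2+H+s^{-k}+s/\nu.$$
The terms $e^\top F$ cancel in its derivative, leaving
$$\dot Y_1\le-(k_e-C)\|e\|^2-2\lambda(H+s/\nu)+C\sqrt H\|e\|+C\sqrt H\,s^{-k/2}(1+q)+Cs^{-k}.$$
For $k_e\ge k_0$ with $k_0$ large, this is at most $-cY_1+C\sqrt{Y_1}\,s^{-k/2}(1+q)$. By (24), there is a function $w_1\asymp\sqrt{Y_1}$ with
$$\dot w_1\le-c_3w_1+C_3s^{-k/2},\qquad cs^{-k/2}\le w_1\le C.\tag{26}$$
None of these constants depends on $k_e$.

Suppose that $s\ge S\ge s_1$ from some time onward. Necessarily $S\le C\nu$, so (26) gives $\sqrt H\le CS^{-k/2}$ after a further time $C\log\nu$. If $s(t)\le2S$ at a time $t$ later than this by at least $\tau$, the first term in (25) is at most $C\exp(-\lambda\tau)$. Fix $\tau$ so that this is at most $c_2/2$. Then (22) and (25) give $s(t)^{2k+1}\ge c'\nu$.

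The lower bound $S$ has thus improved to $\min\{2S,c's_*\}$. After at most $C'\log\nu$ repetitions,
$$s(t)\ge c's_*\quad\text{for all }t\ge t_a,\qquad\text{where }t_a\le C'\log^2\nu.\tag{27}$$

**Step 3: At some time the fast oscillation is small.** Let
$$\mathcal G=\{t\in[t_a,t_a+\ell]:w_1s^{k/2}\le2C_3/c_3\}.$$
By (26), $\frac d{dt}\log w_1\le-c_3/2+C\mathbf 1_{\mathcal G}$ on this interval, while $c\nu^{-k/2}\le w_1\le C$. If $\ell$ is a sufficiently large constant multiple of $\log\nu$, the measure of $\mathcal G$ is therefore at least $c\ell$. Also,
$$\int_{t_a}^{t_a+\ell+1}q\le2\lambda(\ell+1)+\log(C\nu)\le C\ell.$$
By Fubini's theorem, there is $t_b\in\mathcal G$ with $\int_{\mathcal I}q\le C$, where $\mathcal I=[t_b,t_b+1]$.

On $\mathcal I$ it follows that $s\asymp S\triangleq s(t_b)$, and (26) gives $w_1\le CS^{-k/2}$. Since $H+s/\nu\le Cw_1^2$,
$$\|\Theta\|\le C\ \text{ and }\ s\le C\nu^{\frac1{k+1}}\ \text{ on }\mathcal I,\qquad J\triangleq\int_{\mathcal I}\|e\|^2\le\frac{CS}\nu\le C\nu^{-\frac k{k+1}}.\tag{28}$$
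On $\mathcal I$, the residual $r\triangleq F-\Theta\xi$ satisfies
$$\|r\|\le C,\qquad\|\dot r\|\le C(1+S^k\|e\|),\qquad\|r-\dot e\|\le C'\|e\|.$$
Let $\psi$ be a translate of a fixed smooth probability density, supported in $\mathcal I$. Integrating $\int\psi\,r^\top\dot e$ by parts gives $\int\psi\|r\|^2\le C'(\sqrt J+S^kJ)$. Consequently, at some $t_c\in\mathcal I$,
$$\|e\|^2+s^{-k}\|r\|^2\le C'(J+S^{-2k})\le C'\nu^{-\frac k{k+1}},\tag{29}$$
where the last inequality uses (27) and (28).

**Step 4: The trajectory follows a slow motion.** Define $K\in\mathbb R^{n\times n}$ by $Kz=\mathcal K(z\xi^\top)\xi$. It is symmetric, and its eigenvalues are of order $s^k$. For $t\ge t_c$, define $(e^\circ,\Theta^\circ)$ by the linear equations
$$e^\circ=K^{-1}(\dot F+\beta F-\Theta^\circ\dot\xi),\qquad\dot\Theta^\circ=\mathcal K(e^\circ\xi^\top)-\beta\Theta^\circ,$$
with $\Theta^\circ=\Theta+r\xi^\top/\|\xi\|^2$ at $t_c$. The difference $\Theta^\circ\xi-F$ vanishes at $t_c$ and has derivative $-\beta(\Theta^\circ\xi-F)$. Hence $\Theta^\circ\xi=F$ for all $t\ge t_c$.

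Now $\|e^\circ\|\le Cs^{-k}(1+\|\Theta^\circ\|)$ and $\langle\Theta^\circ,e^\circ\xi^\top\rangle=F^\top e^\circ$. Together with $\|\mathcal K-c_0s^kI\|\le Cs^{k-1/2}$, this gives
$$\frac12\frac d{dt}\|\Theta^\circ\|^2\le C(1+\|\Theta^\circ\|)(1+s^{-1/2}\|\Theta^\circ\|)-\beta\|\Theta^\circ\|^2.$$
For $\nu_1$ large, (27) makes $Cs^{-1/2}\le\beta/2$. By (28), $\Theta^\circ$ is then bounded independently of $k_e$. Therefore
$$\|\Theta^\circ\|+\|\dot\Theta^\circ\|\le C,\qquad\|e^\circ\|\le Cs^{-k},\qquad\|\dot e^\circ\|\le Cs^{-k}(1+q+\epsilon).\tag{30}$$
The last bound uses (23) and the boundedness of $\ddot F$ and $\ddot\xi$.

The errors $\tilde e=e-e^\circ$ and $\tilde\Theta=\Theta-\Theta^\circ$ obey
$$\begin{aligned}\dot{\tilde e}&=-k_ee+(f(x)-F)-\Theta^\circ(x_a-\xi)-\tilde\Theta x_a-\dot e^\circ,\\ \dot{\tilde\Theta}&=\mathcal K\big(\tilde ex_a^\top+e^\circ(x_a-\xi)^\top\big)-\beta\tilde\Theta.\end{aligned}$$
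Consider the second candidate
$$Y_2\triangleq\tfrac12\|\tilde e\|^2+\tfrac12N,\qquad N\triangleq\langle\tilde\Theta,\mathcal K^{-1}\tilde\Theta\rangle.$$
The terms $\tilde e^\top\tilde\Theta x_a$ cancel in its derivative. Because $\mathcal A\succeq0$, the variation of the gain contributes
$$-\tfrac12\langle\mathcal K^{-1}\tilde\Theta,\dot{\mathcal K}\mathcal K^{-1}\tilde\Theta\rangle\le(k\lambda+C\epsilon)N.$$
Using (30), $\|x_a-\xi\|=\|e\|$, and $\beta-k\lambda=\lambda$ yields
$$\dot Y_2\le-(k_e-C)\|\tilde e\|^2-(\lambda-C\epsilon)N+C\sqrt N\,\|\tilde e\|+C'\sqrt{Y_2}\,s^{-k}(1+q+\epsilon).$$
The constants $C$ here do not depend on $k_e$. Hence $k_0$ can be enlarged, and $\epsilon_0\in(0,1]$ chosen, so that
$$\dot Y_2\le-\lambda Y_2+C'\sqrt{Y_2}\,s^{-k}(1+q)\qquad\text{whenever }\epsilon\le\epsilon_0.$$
By (24), (27), (29), and (30), as long as $\epsilon\le\epsilon_0$ after $t_c$,
$$\|e\|+\sqrt{Y_2}\le C'\nu^{-\frac k{2k+2}}\exp\big(-\tfrac\lambda2(t-t_c)\big)+C's_*^{-k}.\tag{31}$$

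The right side of (31) is at most $C'\nu^{-k/(2k+2)}$. The equation for $s$ and (28) then give $s\le C'\nu^{1/(k+1)}$, so
$$\epsilon^2=\|e\|^2s^{k-1}\le C'\nu^{-\frac k{k+1}}\nu^{\frac{k-1}{k+1}}=C'\nu^{-\frac1{k+1}}.$$
The same bound holds at $t_c$ by (28) and (29). For $\nu_1$ large it is strictly below $\epsilon_0^2$. By continuity, (31) holds for all $t\ge t_c$.

**Step 5: Conclusion.** After a further time $C'\log\nu$, (31) gives $\|e\|+\sqrt{Y_2}\le C's_*^{-k}$, which is (19). After another such interval, the equation for $s$ gives $s\le C'\nu s_*^{-2k}=C's_*$. Hence
$$\|f(x)-\Theta x_a\|\le C\|e\|+C\|\tilde\Theta\|\le C\|e\|+Cs^{k/2}\sqrt{Y_2}\le C's_*^{-k/2},$$
which is (21). Finally,
$$\nu\int_t^{t+\bar T}\|e\|^2=s(t+\bar T)-s(t)+2\lambda\int_t^{t+\bar T}s\ge(2\lambda c'\bar T-C')s_*.$$
Since $s_*/\nu=s_*^{-2k}$, a large fixed $\bar T$ gives (20). ∎

**Corollary 1.** In the setting of Theorem 1, let $e_{\rm det}$ be the tracking error for $k_T=0$, with the same $k_e,\gamma,\sigma$.

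(i) On any fixed window of length $\bar T$ after $t_\nu$, with probability tending to one, the ratio of the RMS values of $e$ and $e_{\rm det}$ lies between two constant multiples of $(1+\nu)^{-k/(2k+1)}$.

(ii) If $k\ge2$ and the controller is compensated for every $m$, then $\sup_{t\le t_f}\|e-e_{\rm det}\|\to0$ in probability.

(iii) Let $\Omega$ be compact and $\eta>0$. With probability tending to one, for all $t\le t_f$,
$$\|f-\Phi(\cdot,\hat\theta(t))\|_{L^2(\Omega)}\ge\inf_{Z\in\mathbb M}\Big(\int_\Omega\|f(y)-Zy_a\|^2dy\Big)^{1/2}-\eta.$$

*Proof.* For (i), apply (19) and (20) with the given $\nu$ and with $\nu=0$.

For (ii), condition (8) gives $\nu_m<2\gamma k_em/(p+1)$, which tends to zero because $p\ge m^2$. The two loops then have the same mean-field system (10), and (18) applies to both.

Statement (iii) follows from (18) and the triangle inequality. This argument does not involve the cutoff of $f$, so it applies to the original drift. ∎

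## VI. Example and Scope

The five-dimensional plant simulated in [1] is smooth, and its reference has period $4\pi$. The first component of $F(0)$ is $\cos1\ne0$, so Assumption 2 holds. Swish has $\phi(0)=0$ and $\phi'(0)=\frac12$. For the architecture (2) and the initialization of Assumption 1, the tracking exponent on this plant is therefore $1/3$ with one hidden layer, $2/5$ with two, and $9/19$ with the nine used in [1].

Theorem 1 does not account for the numerical values reported in [1]. Those simulations use width ten, He initialization, and biases in every layer, and no simulations are reported here. Biases beyond the first layer break the homogeneity used in Lemma 4 and are not covered. The width tends to infinity with $\nu$ and $t_f$ fixed, and the width required is not quantified. Finally, the comparison in Corollary 1 is at equal $k_e,\gamma,\sigma$. No advantage is claimed over a deterministic law with retuned gains.

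## VII. Conclusion

For smooth DNNs with first-layer biases, small Gaussian initial weights, and temperature $\|e\|^2$, the Langevin term of LyLA-Therm becomes a deterministic adaptation gain at infinite width. The tracking error heats the weights, the heated weights amplify the gradient, and the amplified gradient reduces the error. At a fixed, sufficiently large feedback gain and with persistent uncertainty, this loop settles at an RMS error of exact order $(1+\nu)^{-k/(2k+1)}$. The second law makes the limiting network passive, so no feedback proportional to the number of weights is required. Extensions to biases in every layer, and to a temperature gain that does not decrease with the width, remain open.
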